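\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp bounds on the expected run-time of nonconvex SGD\\ with early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) with possibly biased updates, stopped when the gradient of a validation function, evaluated every $m$ steps, has squared norm at most $\epsilon$. Flynn et al.\ (2020) bounded the expected run-time by $\Oh(m^2/\epsilon^2)$ using a step-size proportional to $1/m$, and asked whether either dependence on $m$ can be avoided. We answer both questions. Under their assumptions, the epoch length enters only through a factor of order $1+\eta Lm$, where $\eta$ is the step-size and $L$ is the smoothness constant. This gives an expected run-time of $\Oh(m/\epsilon+1/\epsilon^2)$ and identifies the exact threshold for the attainable accuracy. We prove matching lower bounds. In particular, the step-size must depend on $m$: the worst-case expected run-time becomes infinite at a step-size of order $m^{-1/2}$, whose leading constant we determine. Testing at random times removes this restriction. Finally, we obtain an improved bound for decentralized SGD.
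\end{abstract}

\section{INTRODUCTION}
We are concerned with the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f_T(x),
\end{equation}
where $f_T$ is the average of a smooth, possibly nonconvex loss over a training set. When \eqref{eq:problem} is solved by stochastic gradient descent (SGD), the number of steps is often decided during the run. Every $m$ steps the current parameter is tested on a validation set, and training ends when the test is passed. A test costs far more than a step, so one would like the epoch length $m$ to be large.

\citet{flynn} analyzed this procedure when the test asks that the validation gradient have squared norm at most $\epsilon$. Their bound deteriorates quickly with $m$. The step-size must shrink like $1/m$, the run-time grows like $m^2/\epsilon^2$, and for a given level of bias in the updates the smallest permitted $\epsilon$ grows linearly in $m$. They left two questions open: whether the step-size can be independent of $m$, and whether the quadratic growth can be reduced.

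In this work we determine how the worst-case expected run-time depends on the epoch length. The answer to the second question is yes, and the answer to the first is no. Both answers come from one observation. A gradient of norm $\gamma$ persists for about $1/(\eta L)$ steps of size $\eta$, so in a long epoch a failed test accounts for a decrease of about $\gamma^2/L$ in the objective. Meanwhile, noise of variance $\sigma^2$ can raise the objective by about $mL\eta^2\sigma^2/4$ per epoch. The run-time is governed by the difference of these two quantities.

\medskip\noindent\textbf{Main contributions.}
Let $\delta$ bound the distance between the training and validation gradients, let $b$ be the level of bias, let $D$ bound the initial optimality gap, and put $\gamma=\sqrt\epsilon-\delta$.
\begin{itemize}[leftmargin=1em]
\item[$\circ$] We bound the expected run-time of biased SGD with $m$ replaced by an effective epoch length of order $1+\eta Lm$ (Theorem~\ref{thm:upper}). The bound is never larger than that of \citet{flynn}. It covers every $\epsilon>(\delta+b)^2$, in place of $\epsilon>2\delta^2+4mb^2$, and this threshold is exact (Corollary~\ref{cor:tuned} and Example~\ref{ex:threshold}).
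\item[$\circ$] We prove a lower bound of the same form for every $\eta\le1/L$ and every $m$ (Theorem~\ref{thm:lower}). For unbiased SGD with the best such step-size, the worst-case expected run-time has exact order $LD\gamma^{-2}(m+\sigma^2\gamma^{-2})$ (Corollary~\ref{cor:minimax}).
\item[$\circ$] We show that the critical step-size of unbiased SGD is asymptotic to $2\gamma/(L\sigma\sqrt m)$ as $m\to\infty$, and find the rate at which the run-time diverges near this value (Theorem~\ref{thm:critical}). If tests are made at random times with the same frequency, the step-size need not depend on $m$ (Proposition~\ref{prop:random}).
\item[$\circ$] For decentralized SGD (DSGD), we obtain a bound whose leading term depends on neither the epoch length nor the spectral gap of the network (Proposition~\ref{prop:dsgd}).
\end{itemize}

\subsection{Related work}
For smooth nonconvex objectives, \citet{ghadimi} showed that after $\Oh(1/\epsilon^2)$ steps a randomly selected SGD iterate has expected squared gradient norm at most $\epsilon$. This order is optimal for SGD \citep{drori}, and for general algorithms with a bounded-variance oracle \citep{arjevani}. Guarantees of the same type are known for biased SGD \citep{ajalloeian} and for DSGD \citep{lian,koloskova20}. They control an average over all iterates, whereas a periodic test sees only every $m$th iterate.

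Expected stopping times have been bounded for trust-region methods \citep{blanchet}, for Langevin dynamics \citep{chen}, and for fixed-step SGD under a range of inexact oracles \citep[Section~4]{berahas}. These bounds concern the first iterate that meets the target, which corresponds to $m=1$ here. \citet{patel} proved that gradient-based criteria evaluated at selected iterations are eventually triggered under diminishing step-sizes. \citet{aolaritei} construct trajectory-adaptive stopping rules that certify the accuracy of their output. The closest work to ours is \citet{flynn}. We adopt its algorithm, its assumptions and its use of optional stopping. We know of no later improvement of its dependence on the epoch length.

Several ingredients of our proofs come from elsewhere. Windows of $1/(\eta L)$ steps were used by \citet{koloskova23} to treat correlated noise, and bounding a sampled sum by a full sum and its increments is the idea behind the lemma of \citet{gallagher}. Our lower bound builds on \citet[Theorem~2 and Lemma~1]{drori}, who let noise in fresh coordinates raise the objective without affecting the gradient, and then modify the objective so that it is bounded below. We add a gradient profile synchronized with the tests, and realize the noise by uniform sampling from a dataset. To obtain the exact constant, we combine the envelopes of \citet{lasry} with an auxiliary sequence of iterates, in the spirit of \citet{mania}.

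\section{PRELIMINARIES}
Write $f(y,x)$ for the loss of the parameter $x\in\R^d$ on the example $y\in\R^q$. A function is called $L$-smooth if its gradient is $L$-Lipschitz.

\begin{asu}\label{asu:loss}
The loss is bounded below by some $f^*\in\R$. For constants $L,G>0$, the gradient $\nabla_xf(y,x)$ is $L$-Lipschitz in $x$ and $G$-Lipschitz in $y$.
\end{asu}

The training and validation functions $f_T$ and $f_V$ are the averages of $f(y,\cdot)$ over finite sets $Y_T$ and $Y_V$, of sizes $n_T$ and $n_V$. Let $\mu_T$ and $\mu_V$ be the uniform measures on these sets. Their Wasserstein distance $d_1(\mu_V,\mu_T)$ is the infimum of $\E\|y-y'\|$ over all couplings with $y\sim\mu_V$ and $y'\sim\mu_T$. Given a starting point $x_1$ and a tolerance $\epsilon>0$, fix numbers
\begin{equation}\label{eq:params}
\delta\ge G\,d_1(\mu_V,\mu_T),\qquad D\ge f_T(x_1)-\inf f_T,
\end{equation}
and put $\gamma=\sqrt\epsilon-\delta$. Averaging the Lipschitz condition in $y$ over a coupling gives $\|\nabla f_V(x)-\nabla f_T(x)\|\le\delta$ for all $x$. Hence
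\begin{equation}\label{eq:fail}
\|\nabla f_V(x)\|^2>\epsilon\quad\Longrightarrow\quad\|\nabla f_T(x)\|>\gamma .
\end{equation}
Besides iterations, we count calls to an incremental first-order oracle (IFO). One call evaluates $f$ and $\nabla_xf$ at a single pair $(y,x)$.

\section{BIASED SGD}\label{sec:sgd}
The procedure is shown in Algorithm~1. Throughout, we write $\theta=\eta L$ and assume $0<\theta\le1$.

\begin{center}
\fbox{\begin{minipage}{0.68\textwidth}
\textbf{Algorithm 1:} SGD with early stopping\\[2pt]
\texttt{1:} \textbf{input:} point $x_1$, step-size $\eta$, epoch length $m$, tolerance $\epsilon$\\
\texttt{2:} \textbf{for} $t=1,\,1+m,\,1+2m,\dots$ \textbf{do}\\
\texttt{3:} \quad \textbf{if} $\|\nabla f_V(x_t)\|^2\le\epsilon$ \textbf{then return} $x_t$\\
\texttt{4:} \quad \textbf{for} $n=t,\dots,t+m-1$ \textbf{do} $x_{n+1}=x_n-\eta h_n$
\end{minipage}}
\end{center}

For the analysis we let the recursion in line~4 continue forever, and define the run-time as
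\[
\tau=\inf\{t\ge1: t\equiv1\ (\mathrm{mod}\ m),\ \|\nabla f_V(x_t)\|^2\le\epsilon\}.
\]
The update direction is $h_t=v_t+\Delta_t$, where the gradient estimate $v_t$ and the bias $\Delta_t$ are adapted to a filtration $(\F_t)_{t\ge0}$.

\begin{asu}\label{asu:noise}
The noise $\xi_t=v_t-\nabla f_T(x_t)$ satisfies $\E[\xi_t\mid\F_{t-1}]=0$ and $\E[\|\xi_t\|^2\mid\F_{t-1}]\le\sigma^2$ for all $t\ge1$.
\end{asu}

\begin{asu}\label{asu:bias}
There are constants $\alpha\in[0,1)$ and $\beta\ge0$, and adapted integrable sequences $(V_t)$ and $(U_t)$, such that $V_1\le\beta$ and, for all $t\ge1$,
\[
\|\Delta_t\|^2\le V_t,\qquad V_{t+1}\le\alpha V_t+U_t,\qquad \E[U_t\mid\F_{t-1}]\le\beta .
\]
\end{asu}

Fix a bias level $b\ge\sqrt{\beta/(1-\alpha)}$. The case $b=0$ is unbiased SGD. Our main upper bound is the following.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{asu:loss}--\ref{asu:bias} hold, and define
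\[
\kappa=\min\Big\{m,\ \big(1+3\sqrt{\theta(m-1)}\big)^2\Big\},\qquad \nu=b+\sigma\sqrt\theta .
\]
If $\gamma>\sqrt\kappa\,\nu$, then
\begin{equation}\label{eq:upper}
\E[\tau]\le\frac{2D/\eta+\gamma^2/\kappa}{\gamma^2/\kappa-\nu^2},
\end{equation}
and the returned point satisfies $\|\nabla f_T(x_\tau)\|\le\sqrt\epsilon+\delta$.
\end{thm}

We outline the argument here. Complete proofs of all results are in the appendix.

\begin{proof}[Proof sketch]
The descent inequality and optional stopping bound the expectation of $\sum_{t<\tau}\|\nabla f_T(x_t)\|^2$ by $2D/\eta+\nu^2\E[\tau]$. By \eqref{eq:fail}, every executed epoch begins with a gradient of norm more than $\gamma$. Smoothness compares this gradient with each of the first $k\approx\min\{m,1/\theta\}$ gradients of the epoch. The errors in the comparison are partial sums of gradients, biases and noise, and their total is controlled by the same bound. Up to a constant, each epoch therefore accounts for $k\gamma^2$, and the role of $m$ is taken by $m/k\approx1+\theta m$.
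\end{proof}

To compare with earlier work, take the smallest admissible $\delta$, $b$ and $D$. Proposition~10 of \citet{flynn} states that
\begin{equation}\label{eq:old}
\E[\tau]\le\frac{2(f_T(x_1)-f^*)/\eta+\epsilon+\delta^2+2b^2}{(\epsilon/2-\delta^2)/m-2\theta\sigma^2-2b^2}
\end{equation}
whenever the denominator is positive. In that case $\gamma>0$ and $\epsilon/2-\delta^2\le\gamma^2\le\epsilon$. Since also $1\le\kappa\le m$ and $\nu^2\le2\theta\sigma^2+2b^2$, Theorem~\ref{thm:upper} implies \eqref{eq:old}. The gain is that $\kappa\le16$ as soon as $\theta\le1/m$, and $\kappa\to1$ as $\theta\to0$.

\begin{cor}\label{cor:tuned}
Let Assumptions~\ref{asu:loss}--\ref{asu:bias} hold and let $\epsilon>(\delta+b)^2$. Put $\omega=1-b/\gamma$ and choose $\eta$ so that $\theta=\omega^2/(144m+16\sigma^2/\gamma^2)$. Then
\[
\E[\tau]\le\frac2\omega+\frac{7LD}{\omega^3\gamma^2}\Big(144m+\frac{16\sigma^2}{\gamma^2}\Big).
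\]
If $b=0$, $m=n_V$, and each step uses one IFO call, the expected number of IFO calls is
\[
\Oh\Big(n_V+\frac{LD\,n_V}{\gamma^2}+\frac{LD\sigma^2}{\gamma^4}\Big).
\]
\end{cor}

When $\delta=0$, the IFO bound is $\Oh(n_V+n_V/\epsilon+1/\epsilon^2)$. The bound in Corollary~12 of \citet{flynn} is at least of order $n_V/\epsilon^2$ for every choice of $m$. The next example shows that the threshold $(\delta+b)^2$ cannot be lowered.

\begin{example}\label{ex:threshold}
Let $q=d=1$, $f(y,x)=\frac L2(x-Gy/L)^2$, $Y_T=\{0\}$ and $Y_V=\{-\delta/G\}$. Use exact gradients $v_t$, the bias $\Delta_t=-b$, and $x_1=b/L$. The assumptions hold with $\alpha=0$ and $V_t=U_t=\beta=b^2$. The iterates never move, and $f_V'(x_t)=\delta+b$. Thus if $\epsilon<(\delta+b)^2$, then $\tau=\infty$ for all $\eta$ and $m$.
\end{example}

\section{LOWER BOUNDS}
We now show that both the hypothesis and the conclusion of Theorem~\ref{thm:upper} are sharp up to absolute constants.

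\begin{definition}
Fix $L,G,\sigma,b,\delta,D$ and $\epsilon$. The \emph{worst-case run-time} $\T(\eta,m)$ is the supremum of $\E[\tau]$ over all dimensions, losses, datasets, starting points and update directions that satisfy \eqref{eq:params} and Assumptions~\ref{asu:loss}--\ref{asu:bias} with $\beta/(1-\alpha)\le b^2$.
\end{definition}

\begin{thm}\label{thm:lower}
Suppose $\gamma>0$ and $D>3\gamma^2/L$, and define
\[
\kappa_0=\max\Big\{1,\frac{\theta m}{1+\theta}\Big\},\qquad \nu_0^2=\frac{b^2+\theta\sigma^2}{4}.
\]
If $\gamma^2\le\kappa_0\nu_0^2$, then $\T(\eta,m)=\infty$. Otherwise,
\begin{equation}\label{eq:lower}
\T(\eta,m)\ge\frac{(D-3\gamma^2/L)/\eta}{\gamma^2/\kappa_0-\nu_0^2}.
\end{equation}
Both statements remain true if the bias must be a constant vector and $v_t=\nabla_xf(y_t,x_t)$, with the $y_t$ drawn independently and uniformly from $Y_T$.
\end{thm}

\begin{proof}[Proof sketch]
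Along one coordinate the objective is a descending staircase. Its slope slightly exceeds $\gamma$ at the points visited at test times, and decays geometrically on both sides of them. One epoch then uses up at most about $\eta m\gamma^2/\kappa_0$ of the optimality gap. In the other coordinates, the noise and the bias restore about $\eta\nu_0^2$ per step. All tests fail until the net decrease comes close to $D$, and this never happens if the second effect is the larger one.
\end{proof}

We have $\kappa_0\le\kappa\le28\kappa_0$ and $\nu^2/8\le\nu_0^2\le\nu^2/4$. For $\gamma>0$ and $D\ge6\gamma^2/L$, the two theorems therefore give
\[
\T(\eta,m)=\infty\ \text{ if }\ \gamma^2\le\frac{\kappa\nu^2}{224},
\qquad\quad
\frac{\kappa D}{56\,\eta\gamma^2}\le\T(\eta,m)\le\frac{5\kappa D}{\eta\gamma^2}\ \text{ if }\ \gamma^2\ge2\kappa\nu^2 .
\]
Optimizing over the step-size yields the exact order of the run-time.

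\begin{cor}\label{cor:minimax}
If $b=0$, $\gamma>0$ and $D\ge6\gamma^2/L$, then, with absolute implied constants,
\[
\inf_{0<\eta\le1/L}\T(\eta,m)=\Theta\Big(\frac{LD\,m}{\gamma^2}+\frac{LD\sigma^2}{\gamma^4}\Big).
\]
\end{cor}

\section{THE CRITICAL STEP-SIZE}
By Theorem~\ref{thm:lower}, when $\sigma>0$ no single step-size gives a finite worst-case run-time for all $m$. For long epochs, the transition can be located exactly.

\begin{thm}\label{thm:critical}
Let $b=0$, $\sigma>0$, $\gamma>0$ and $D>3\gamma^2/L$. Fix $c>0$ and let $\eta_m=c\gamma/(L\sigma\sqrt m)$. If $c>2$, then $\T(\eta_m,m)=\infty$ for all large $m$. If $c<2$, then
\[
\frac{LD/\gamma^2-3}{1-c^2/4}
\le\liminf_{m\to\infty}\frac{\T(\eta_m,m)}m
\le\limsup_{m\to\infty}\frac{\T(\eta_m,m)}m
\le\frac{LD/\gamma^2+1/2}{1-c^2/4}.
\]
\end{thm}

The ratio of the two bounds tends to one as $LD/\gamma^2$ grows. The usual descent inequality is too weak to give this constant, because it allows the noise to add $L\eta^2\sigma^2/2$ to the objective at each step. Lemma~\ref{lem:heat} shows that over many steps the rate is at most $L\eta^2\sigma^2/(4-2\theta)$, which matches the construction of Theorem~\ref{thm:lower} as $\theta\to0$.

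That construction relies on the test times being known in advance. Randomizing them removes the dependence of the step-size on $m$.

\begin{prop}\label{prop:random}
Let Assumptions~\ref{asu:loss}--\ref{asu:bias} hold. Suppose that each iterate is tested with probability $1/m$, using independent coins that are also independent of $(\F_t)_{t\ge0}$. Let $\tau'$ be the time of the first successful test. If $\gamma>\nu$, then
\[
\E[\tau']\le\frac{2D/\eta+m\gamma^2}{\gamma^2-\nu^2},
\]
and the expected number of tests is $\E[\tau']/m$.
\end{prop}

For instance, take $b=0$, $m=n_V$, $\theta=1/(1+2\sigma^2/\gamma^2)$, and one IFO call per step. The expected number of IFO calls is then $\Oh(n_V+LD/\gamma^2+LD\sigma^2/\gamma^4)$. Validation thus adds only $\Oh(n_V)$ to the usual complexity of SGD.

\section{DECENTRALIZED SGD}
In DSGD, $M$ workers start from a common point $x_1$ and perform the updates
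\[
x^i_{t+1}=\sum_{j=1}^Ma_{i,j}x^j_t-\eta v^i_t,\qquad 1\le i\le M .
\]
Every $m$ steps the test is applied to the average $\overline x_t=\frac1M\sum_ix^i_t$, and $\tau$ is defined as before with $\overline x_t$ in place of $x_t$.

\begin{asu}\label{asu:dsgd}
The matrix $a$ is symmetric and stochastic, with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$ and spectral gap $p=1-\max_{i\ge2}|\lambda_i|>0$. Each $\xi^i_t=v^i_t-\nabla f_T(x^i_t)$ is $\F_t$-measurable, with $\E[\xi^i_t\mid\F_{t-1}]=0$ and $\E[\|\xi^i_t\|^2\mid\F_{t-1}]\le\sigma^2$.
\end{asu}

Let $\overline\sigma^2$ bound the conditional variance of $\frac1M\sum_i\xi^i_t$. One may always take $\overline\sigma^2=\sigma^2$, and one may take $\overline\sigma^2=\sigma^2/M$ if the workers sample independently.

\begin{prop}\label{prop:dsgd}
Let Assumptions~\ref{asu:loss} and~\ref{asu:dsgd} hold, and let $\gamma>0$. Define
\[
K=m+\frac2p+\frac{16\sigma}{\gamma\sqrt p}+\frac{128\,\overline\sigma^2}{\gamma^2}.
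\]
With step-size $\eta=1/(LK)$, DSGD satisfies $\E[\tau]\le2+64LDK/\gamma^2$.
\end{prop}

Proposition~16 of \citet{flynn} gives at best $\Oh\big(m^2p^{-3}(\epsilon-2\delta^2)^{-2}\big)$. In our bound the leading term as $\gamma\to0$ has order $LD\overline\sigma^2/\gamma^4$. It is free of $m$ and $p$, and decreases in proportion to $1/M$ under independent sampling. This linear speedup was previously known for the average squared gradient norm \citep{lian,koloskova20}.

\section{DISCUSSION}
We have determined how periodic validation affects the worst-case expected run-time of constant-step SGD. The relevant quantity is the epoch length measured in units of $1/(\eta L)$ steps. With a well-chosen step-size, periodic testing adds a term of order $mLD/\gamma^2$ to the run-time, and this term is unavoidable. For long epochs, the largest step-size with a finite guarantee is asymptotic to $2\gamma/(L\sigma\sqrt m)$.

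Two directions remain. First, our lower bounds are suprema over problems that depend on $\eta$ and $m$, and whose dimension and sample size grow with the run-time to be forced. They rule out better dimension-free guarantees, but larger step-sizes may be safe in a fixed dimension or under a Lipschitz Hessian. Second, we found the exact constant only for unbiased updates and long epochs. In the other regimes, absolute constants still separate the upper and lower bounds.

\clearpage
\appendix
\section*{Appendix: Sharp bounds on the expected run-time of nonconvex SGD with early stopping}

\section{Preliminaries}
Write $g_t=\nabla f_T(x_t)$ and $\E_t=\E[\,\cdot\mid\F_{t-1}]$, and note that $x_t$ is $\F_{t-1}$-measurable. Every $L$-smooth function $F$ satisfies
\begin{equation}\label{eq:descent}
F(x+v)\le F(x)+\ip{\nabla F(x)}{v}+\tfrac L2\|v\|^2 .
\end{equation}
By induction, $x_t$ and $g_t$ are square integrable and $f_T(x_t)$ is integrable.

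\subsection*{Stopped sums}
\begin{lem}\label{lem:energy}
Let Assumptions~\ref{asu:loss}--\ref{asu:bias} hold. Let $S\ge1$ be a bounded integer random variable with $\{S>t\}\in\F_{t-1}$ for all $t\ge1$. For a random sequence $Z$, put $\|Z\|_S^2=\E\sum_{t=1}^{S-1}\|Z_t\|^2$. Then
\[
\|\Delta\|_S^2\le b^2\,\E[S],\qquad \|g\|_S^2\le2D/\eta+\nu^2\,\E[S].
\]
\end{lem}

\begin{proof}
Since $V_t\ge0$, Assumption~\ref{asu:bias} gives
\[
\sum_{t<S}V_t\le\sum_{t\le S}V_t\le\beta+\alpha\sum_{t<S}V_t+\sum_{t<S}U_t .
\]
Because $\{S>t\}\in\F_{t-1}$, conditioning term by term gives $\E\sum_{t<S}U_t\le\beta(\E[S]-1)$. Hence $(1-\alpha)\E\sum_{t<S}V_t\le\beta\E[S]$, which proves the first claim. The same conditioning gives $\|\xi\|_S^2\le\sigma^2\E[S]$ and $\E\sum_{t<S}\ip{g_t}{\xi_t}=0$.

By \eqref{eq:descent} and $\theta\le1$,
\begin{align*}
\tfrac2\eta\big(f_T(x_{t+1})-f_T(x_t)\big)
&\le-2\ip{g_t}{g_t+\Delta_t}+\theta\|g_t+\Delta_t\|^2-2(1-\theta)\ip{g_t}{\xi_t}+2\theta\ip{\Delta_t}{\xi_t}+\theta\|\xi_t\|^2\\
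&\le-\|g_t\|^2-2(1-\theta)\ip{g_t}{\xi_t}+\big(\|\Delta_t\|+\sqrt\theta\,\|\xi_t\|\big)^2,
\end{align*}
where we used $-2\ip{g}{g+\Delta}+\|g+\Delta\|^2=\|\Delta\|^2-\|g\|^2$. Sum over $t<S$, take expectations, and apply Minkowski's inequality to obtain
\[
\|g\|_S^2\le2D/\eta+\big(\|\Delta\|_S+\sqrt\theta\,\|\xi\|_S\big)^2\le2D/\eta+\nu^2\E[S].\qedhere
\]
\end{proof}

\subsection*{Envelopes}
We use the following standard facts \citep[Theorem~18.15]{bauschke}. A closed proper convex function $C$ on $\R^d$ is finite and $K$-smooth if and only if its conjugate $C^*$ is $(1/K)$-strongly convex. In that case,
\begin{equation}\label{eq:coco}
\|\nabla C(x)-\nabla C(x')\|^2\le K\ip{\nabla C(x)-\nabla C(x')}{x-x'}\quad\text{for all }x,x'.
\end{equation}
Part (c) of the next lemma is a variant of Lemma~1 of \citet{drori}.

\begin{lem}\label{lem:env}
Let $F$ be $L$-smooth. Put $x^+=x-\nabla F(x)/L$ and $\Phi(w)=\sup_x\{F(x)-\frac L2\|x-w\|^2\}\in(-\infty,\infty]$.
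\begin{enumerate}[label=(\alph*)]
\item $F(x)\le\Phi(w)+\frac L2\|x-w\|^2$ for all $x,w$, and $\Phi(x^+)=F(x)-\|\nabla F(x)\|^2/(2L)$.
\item The function $\Phi+\frac L4\|\cdot\|^2$ is closed, proper and convex. For all $x,w$,
\[
\Phi(x^+)\le\Phi(w)+\ip{\nabla F(x)}{x^+-w}+\tfrac L4\|x^+-w\|^2 .
\]
\item There is an $L$-smooth function $\widetilde F\ge0$ that has the same value and gradient as $F$ at every $x$ with $F(x)\ge\|\nabla F(x)\|^2/(2L)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $C=\frac L2\|\cdot\|^2-F$ is convex and $2L$-smooth, with $\nabla C(x)=Lx^+$. Moreover $\Phi(w)=C^*(Lw)-\frac L2\|w\|^2$. The supremum defining $C^*(Lx^+)$ is attained at $x$, which together with the definition of $\Phi$ gives (a).

The function $w\mapsto C^*(Lw)$ is closed, proper and $(L/2)$-strongly convex, and $Lx$ is a subgradient of it at $x^+$. Subtracting $\frac L2\|w\|^2$ and using $Lx-Lx^+=\nabla F(x)$ gives (b).

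For (c), let $\Psi=\max\{\Phi,0\}$ and $\widetilde F(x)=\inf_w\{\Psi(w)+\frac L2\|x-w\|^2\}$. By (b), $\Psi+\frac L4\|\cdot\|^2$ is a maximum of two closed convex functions, and it is proper. So $\Psi+\frac L2\|\cdot\|^2$ is $(L/2)$-strongly convex, and
\[
\widetilde C(x):=\tfrac L2\|x\|^2-\widetilde F(x)=\big(\Psi+\tfrac L2\|\cdot\|^2\big)^*(Lx)
\]
is convex and $2L$-smooth. With $e=\nabla\widetilde C(x)-\nabla\widetilde C(x')$, inequality \eqref{eq:coco} gives $\|L(x-x')-e\|^2\le L^2\|x-x'\|^2$. Thus $\widetilde F$ is $L$-smooth. Clearly $\widetilde F\ge0$, and $\widetilde F\ge F$ by (a). If $\Phi(x^+)\ge0$, the choice $w=x^+$ shows that $\widetilde F(x)=F(x)$. Then $x$ minimizes $\widetilde F-F$, so the gradients agree at $x$ as well.
\end{proof}

\section{Analysis of Biased SGD}
\subsection*{Proof of Theorem~\ref{thm:upper}}
Fix $N\ge1$ and let $S=\min\{\tau,1+Nm\}$. The event $\{S>t\}$ is determined by $x_1,\dots,x_t$, so Lemma~\ref{lem:energy} applies. Put
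\[
T=\E[S]-1,\qquad A=2D/\eta+\nu^2\E[S].
\]
Let $\mathcal C$ be the set of times $t<S$ with $t\equiv1\pmod m$. Then $\E|\mathcal C|=T/m$, and the epochs $\{t,\dots,t+m-1\}$ with $t\in\mathcal C$ partition $\{1,\dots,S-1\}$.

Let $k\in\{1,\dots,m\}$ be such that $s:=\theta(k-1)\le1$. For $t\in\mathcal C$ and $0\le j<k$, \eqref{eq:fail} and smoothness give
\begin{equation}\label{eq:persist}
\gamma\le\|g_t\|\le\|g_{t+j}\|+\theta\sum_{i=0}^{j-1}\|g_{t+i}\|+\theta\sum_{i=0}^{j-1}\|\Delta_{t+i}\|+\theta\Big\|\sum_{i=0}^{j-1}\xi_{t+i}\Big\| .
\end{equation}
We apply the seminorm $\big(\E\sum_{t\in\mathcal C}\sum_{j<k}(\cdot)^2\big)^{1/2}$ to this inequality. The left side becomes $\gamma\sqrt{kT/m}$. For real numbers $z_i$, the Cauchy--Schwarz inequality gives
\[
\sum_{j<k}\Big(\sum_{i<j}z_i\Big)^2\le(k-1)^2\sum_{i<k}z_i^2 .
\]
So the first three terms on the right of \eqref{eq:persist} have seminorms at most $\|g\|_S$, $s\|g\|_S$ and $s\|\Delta\|_S$. For the last term, note that $\{t\in\mathcal C\}\in\F_{t-1}$ and $\E_t\|\sum_{i<j}\xi_{t+i}\|^2\le j\sigma^2$. Its squared seminorm is therefore at most
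\[
\theta^2\sigma^2\,\frac{k(k-1)}2\,\frac Tm\le s\,\theta\sigma^2T .
\]
By the triangle inequality, Lemma~\ref{lem:energy} and $s\le\sqrt s$,
\begin{equation}\label{eq:sample}
\gamma\sqrt{kT/m}\le(1+s)\sqrt A+\sqrt s\,(b+\sigma\sqrt\theta)\sqrt{\E[S]}\le(1+s+\sqrt s)\sqrt A .
\end{equation}

Let $\lambda=\theta(m-1)$. We use three choices of $k$ in \eqref{eq:sample}.
\begin{itemize}
\item The choice $k=1$ gives $\gamma^2T\le mA$.
\item If $\lambda\le1$, the choice $k=m$ gives $\gamma^2T\le(1+2\sqrt\lambda)^2A$.
\item If $\lambda>1$, take $k=1+\lfloor1/\theta\rfloor$. Then $2\le k\le m$, $s\le1$ and $k>1/\theta$, so $m/k\le\lambda+\frac12$. Hence $\gamma^2T\le9(\lambda+\frac12)A\le(1+3\sqrt\lambda)^2A$.
\end{itemize}
Together these show that $\gamma^2T\le\kappa A$, which is the same as
\[
(\gamma^2/\kappa-\nu^2)\,\E[S]\le2D/\eta+\gamma^2/\kappa .
\]
Letting $N\to\infty$ proves \eqref{eq:upper} by monotone convergence. The last claim follows from $\|\nabla f_T-\nabla f_V\|\le\delta$. \qed

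\subsection*{Proof of Corollary~\ref{cor:tuned}}
The choice of $\theta$ gives $\sqrt\kappa\le1+\omega/4$ and $\nu\le b+\omega\gamma/4=(1-3\omega/4)\gamma$. Hence $\sqrt\kappa\,\nu\le(1-\omega/2)\gamma$, and so $\gamma^2-\kappa\nu^2\ge\omega\gamma^2/2$. Since $\kappa\le25/16$, Theorem~\ref{thm:upper} yields
\[
\E[\tau]\le\frac{2\kappa D/\eta+\gamma^2}{\omega\gamma^2/2}\le\frac2\omega+\frac{7LD}{\omega\theta\gamma^2}.
\]
The algorithm makes $\tau-1$ steps and $1+(\tau-1)/m$ tests. For $m=n_V$ this amounts to $2(\tau-1)+n_V$ IFO calls, and $\omega=1$ when $b=0$. \qed

\section{Analysis of the Lower Bounds}
\subsection*{Proof of Theorem~\ref{thm:lower}}
We may assume $b\le2\gamma$. Indeed, $\T$ is nondecreasing in $b$, and the theorem for $b=2\gamma$ already asserts that $\T=\infty$. Fix $\ell\in(0,L)$ and $\Gamma>\gamma$ such that $D':=D-3\Gamma^2/\ell>0$, and define
\[
\Lambda=\eta\Gamma^2\min\Big\{m,\,1+\frac1{\eta\ell}\Big\}\le\frac{2\Gamma^2}\ell,
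\qquad
P=\frac{\eta b^2+\ell\eta^2\sigma^2}4 .
\]
Let $n\ge1$ be any integer with
\begin{equation}\label{eq:horizon}
(n-1)(\Lambda/m-P)\le D' .
\end{equation}
We construct admissible problems on which $\tau>n$ with probability arbitrarily close to one.

\medskip\noindent\emph{Step 1: the staircase.}
For $t\ge1$, let
\[
s_t=\Gamma(1+\eta\ell)^{-\operatorname{dist}(t-1,\,m\mathbb Z)},\qquad u_1=0,\qquad u_{t+1}=u_t+\eta s_t .
\]
The sequence $s_t$ has period $m$, and it equals $\Gamma$ at the test times. Define $\varphi:\R\to\R$ by $\varphi(0)=0$ and $\varphi'(u_t)=-s_t$, with $\varphi'$ affine on each $[u_t,u_{t+1}]$ and constant on $(-\infty,0]$. Since $|s_{t+1}-s_t|\le\eta\ell s_t$, the function $\varphi$ is $\ell$-smooth. It is decreasing, and by periodicity its decrease over any one epoch is
\[
\eta\sum_{t=1}^ms_t\,\frac{s_t+s_{t+1}}2\le\eta\sum_{t=1}^ms_t^2\le\Lambda .
\]
The last step uses $\sum_{j\in\mathbb Z}(1+\eta\ell)^{-2|j|}\le1+1/(\eta\ell)$. Consequently,
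\begin{equation}\label{eq:stair}
\varphi(u_t)\ge-\Lambda-(t-1)\Lambda/m .
\end{equation}

\noindent\emph{Step 2: the training function.}
Let $\psi$ be the even function with $\psi(0)=0$ and $\psi'(r)=\ell\max\{0,\min\{r,\eta\sigma-r\}\}$ for $r\ge0$. It is $\ell$-smooth, its derivative vanishes at $0$ and $\pm\eta\sigma$, and $\psi(\pm\eta\sigma)=\ell\eta^2\sigma^2/4$. For $x=(u,w,z)\in\R\times\R\times\R^N$, put
\[
F(x)=D+\varphi(u)+\frac b2w+\sum_{i=1}^N\psi(z_i).
\]
This function is separable and hence $\ell$-smooth. Let $\widetilde F\ge0$ be given by Lemma~\ref{lem:env}(c), applied with the constant $\ell$.

\medskip\noindent\emph{Step 3: the loss and the data.}
Take $q=d=N+2$, and denote the coordinate vectors by $e_u,e_w,e_1,\dots,e_N$. Let
\[
Y_T=\{\pm\sigma e_i/G:1\le i\le N\},\qquad Y_V=Y_T-\delta e_u/G .
\]
Then $G\,d_1(\mu_V,\mu_T)\le\delta$. Both sets lie in the $1$-norm ball of radius $(\sigma+\delta)/G$. Let $\pi$ be the Euclidean projection onto this ball.

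Choose $R>0$ with $R\ge(\sigma+\delta)/(L-\ell)$. If $\delta>0$, require also $R\ge u_n$. Define $\chi$ by $\chi(0)=0$ and $\chi'(r)=\max\{0,\min\{1,2-|r|/R\}\}$, and let it act on vectors coordinatewise. The loss is
\[
f(y,x)=\widetilde F(x)+G\ip{\pi(y)}{\chi(x)} .
\]
Since $|\chi|\le3R/2$, the loss is bounded below by $f^*=-3R(\sigma+\delta)/2$. Its gradient in $x$ is $\nabla\widetilde F(x)+G\operatorname{diag}(\chi'(x))\pi(y)$. This is $G$-Lipschitz in $y$, and Lipschitz in $x$ with constant $\ell+(\sigma+\delta)/R\le L$. So Assumption~\ref{asu:loss} holds. Because $Y_T$ has mean zero,
\begin{equation}\label{eq:hard}
f_T=\widetilde F,\qquad \nabla f_V(x)=\nabla\widetilde F(x)-\delta\chi'(u)e_u .
\end{equation}

Let $v_t=\nabla_xf(y_t,x_t)$, with the $y_t$ independent and uniform on $Y_T$. Then $\|\xi_t\|\le\sigma$, and Assumption~\ref{asu:noise} holds for the filtration generated by the samples. Let $\Delta_t=-be_w$, so that Assumption~\ref{asu:bias} holds with $\alpha=0$ and $V_t=U_t=\beta=b^2$. Start from $x_1=0$.

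\medskip\noindent\emph{Step 4: the trajectory.}
Let $X_t$ be the set of points $(u_t,(t-1)\eta b/2,z)$ in which $t-1$ entries of $z$ equal $\pm\eta\sigma$ and the others vanish. For $x\in X_t$ we have
\[
\nabla F(x)=-s_te_u+\tfrac b2e_w,\qquad F(x)=D+\varphi(u_t)+(t-1)P .
\]
In particular $\|\nabla F(x)\|^2\le2\Gamma^2$. For $t\le n$, \eqref{eq:horizon} and \eqref{eq:stair} now give
\[
F(x)-\frac{\|\nabla F(x)\|^2}{2\ell}\ge D'-(t-1)(\Lambda/m-P)\ge0 .
\]
So $f_T$ and $F$ have the same values and gradients on $X_1,\dots,X_n$. In particular $f_T(x_1)=D$, and \eqref{eq:params} holds because $f_T\ge0$.

Suppose that the first $n-1$ samples involve distinct coordinates. This has probability at least $1-n^2/N$. (If $\sigma=0$, then $z$ never moves and no condition is needed.) We claim that $x_t\in X_t$ for all $t\le n$, with $z$ supported on the coordinates sampled so far. If this holds at some $t<n$, the newly sampled coordinate $z_i$ is zero and $\chi'(z_i)=1$. Therefore
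\[
h_t=-s_te_u-\tfrac b2e_w\pm\sigma e_i ,
\]
and the claim holds at $t+1$. At a test time $t\le n$, \eqref{eq:hard} shows that the $u$-component of $\nabla f_V(x_t)$ is $-(\Gamma+\delta)$. Since $\Gamma+\delta>\sqrt\epsilon$, the test fails. Thus $\tau>n$, and letting $N\to\infty$ gives $\T(\eta,m)\ge n$.

\medskip\noindent\emph{Step 5: conclusion.}
If $\Lambda/m\le P$, every $n$ satisfies \eqref{eq:horizon}, and $\T=\infty$. Otherwise the largest such $n$ gives $\T\ge D'/(\Lambda/m-P)$. As $\ell\uparrow L$ and $\Gamma\downarrow\gamma$,
\[
D'\to D-3\gamma^2/L>0,\qquad \Lambda/m-P\to\eta(\gamma^2/\kappa_0-\nu_0^2).
\]
This proves \eqref{eq:lower} when the last limit is positive, and $\T=\infty$ when it is not. \qed

\medskip
When $\delta=0$, the constant $f^*$ in this construction depends on neither $n$ nor $N$. So if $\gamma^2<\kappa_0\nu_0^2$, there is also no finite bound in terms of the larger gap $f_T(x_1)-f^*$ that appears in \eqref{eq:old}, even when $Y_V=Y_T$ and $b=0$.

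\subsection*{Proof of Corollary~\ref{cor:minimax}}
The upper bound is Corollary~\ref{cor:tuned} with $\omega=1$. For the lower bound, suppose that $\T(\eta,m)<\infty$. Theorem~\ref{thm:lower} then gives $\gamma^2>\theta\sigma^2/4$ and
\[
\T(\eta,m)\ge\frac{LD}{2\gamma^2}\cdot\frac{\kappa_0}\theta\ge\frac{LD}{2\gamma^2}\max\Big\{\frac{\sigma^2}{4\gamma^2},\frac m2\Big\}.
\]
\qed

\section{Analysis of the Critical Step-Size}
In the next two lemmas, Assumptions~\ref{asu:loss} and~\ref{asu:noise} hold and $\Delta_t=0$. The first limits how quickly noise can raise the objective.

\begin{lem}\label{lem:heat}
For all $t\ge1$ and $n\ge0$,
\[
2L\,\E_t[f_T(x_{t+n})-f_T(x_t)]\le(1+n\theta)\frac{\theta\sigma^2}{2-\theta}.
\]
\end{lem}

\begin{proof}
Use the notation of Lemma~\ref{lem:env} with $F=f_T$, and define
\[
w_0=x_t^+,\qquad w_{j+1}=(1-\theta)w_j+\theta x_{t+j}^+,\qquad Z_j=L(x_{t+j}-w_j).
\]
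The gradients cancel in the recursion for $Z_j$: we have $Z_0=g_t$ and $Z_{j+1}=(1-\theta)Z_j-\theta\xi_{t+j}$. Hence
\begin{equation}\label{eq:Z}
\E_t\|Z_j\|^2\le(1-\theta)^{2j}\|g_t\|^2+\frac{\theta\sigma^2}{2-\theta}.
\end{equation}
Let $r_j=x^+_{t+j}-w_j=(Z_j-g_{t+j})/L$. Applying the two assertions of Lemma~\ref{lem:env}(b) in turn,
\begin{align*}
\Phi(w_{j+1})&\le(1-\theta)\Phi(w_j)+\theta\Phi(x^+_{t+j})+\tfrac L4\theta(1-\theta)\|r_j\|^2\\
&\le\Phi(w_j)+\theta\ip{g_{t+j}}{r_j}+\tfrac L2\theta\|r_j\|^2
=\Phi(w_j)+\frac\theta{2L}\big(\|Z_j\|^2-\|g_{t+j}\|^2\big).
\end{align*}
By Lemma~\ref{lem:env}(a), $\Phi(w_0)=f_T(x_t)-\|g_t\|^2/(2L)$, so every $\Phi(w_j)$ is finite. The same part gives $f_T(x_{t+n})\le\Phi(w_n)+\|Z_n\|^2/(2L)$. Therefore
\[
2L\big(f_T(x_{t+n})-f_T(x_t)\big)\le-\|g_t\|^2+\theta\sum_{j=0}^{n-1}\|Z_j\|^2+\|Z_n\|^2 .
\]
Take conditional expectations and insert \eqref{eq:Z}. The coefficient of $\|g_t\|^2$ is
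\[
-1+\frac{1-(1-\theta)^{2n}}{2-\theta}+(1-\theta)^{2n}\le0,
\]
and the remaining terms give the stated bound.
\end{proof}

The second lemma shows that a large gradient at either end of a short window forces a decrease across that window.

\begin{lem}\label{lem:window}
For each $\zeta\in(0,1/3)$ there are constants $\theta_\zeta>0$ and $C_\zeta<\infty$, depending only on $\zeta$, with the following property. If $\theta\le\theta_\zeta$ and $k=\lceil\theta^{-1}\log(1/\zeta)\rceil$, then for all $t\ge1$,
\[
2L\,\E_t[f_T(x_t)-f_T(x_{t+k})]\ge(1-3\zeta)\,\E_t\big[\max\{\|g_t\|^2,\|g_{t+k}\|^2\}\big]-C_\zeta\theta\sigma^2 .
\]
\end{lem}

\begin{proof}
Consider exact gradient descent from $x_t$: let $\tilde x_0=x_t$, $\tilde g_j=\nabla f_T(\tilde x_j)$ and $\tilde x_{j+1}=\tilde x_j-\eta\tilde g_j$. Since $\|\tilde g_{j+1}-\tilde g_j\|\le\theta\|\tilde g_j\|$, for $0\le j\le k$ we have
\[
\|\tilde g_j\|\ge(1-\theta)^j\|\tilde g_0\|,\qquad \|\tilde g_j\|\ge(1+\theta)^{-(k-j)}\|\tilde g_k\| .
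\]
Let $Q=\max\{\|\tilde g_0\|,\|\tilde g_k\|\}$. Apply \eqref{eq:descent}, sum each of the two geometric series, and use $1-\theta\le(1+\theta)^{-1}$ to get
\[
2L\big(f_T(x_t)-f_T(\tilde x_k)\big)\ge\theta(2-\theta)\sum_{j=0}^{k-1}\|\tilde g_j\|^2\ge\frac{2-\theta}{2+\theta}\big(1-(1+\theta)^{-2k}\big)Q^2 .
\]
The coefficient of $Q^2$ tends to $1-\zeta^2$ as $\theta\to0$. Choose $\theta_\zeta\le1$ so that it is at least $1-\zeta$ for all $\theta\le\theta_\zeta$.

Next, let $R_j=L\|x_{t+j}-\tilde x_j\|$. Smoothness gives $R_j\le\theta\sum_{i<j}R_i+\theta\|\sum_{i<j}\xi_{t+i}\|$. By Minkowski's inequality and induction, $(\E_tR_j^2)^{1/2}\le\theta\sigma\sqrt k\,(1+\theta)^j$ for $j\le k$. With $H=1+\log(1/\zeta)\ge\theta k$, this yields
\begin{equation}\label{eq:R}
\E_tR_k^2\le He^{2H}\theta\sigma^2 .
\end{equation}
By \eqref{eq:descent},
\[
2L\big(f_T(x_{t+k})-f_T(\tilde x_k)\big)\le2QR_k+R_k^2\le\zeta Q^2+(1+1/\zeta)R_k^2 .
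\]
Finally, $W:=\max\{\|g_t\|,\|g_{t+k}\|\}\le Q+R_k$, so $Q^2\ge(1-\zeta)W^2-R_k^2/\zeta$. Combining these bounds,
\[
2L\big(f_T(x_t)-f_T(x_{t+k})\big)\ge(1-2\zeta)Q^2-(1+1/\zeta)R_k^2\ge(1-3\zeta)W^2-3R_k^2/\zeta .
\]
By \eqref{eq:R}, the lemma holds with $C_\zeta=3He^{2H}/\zeta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:critical}}
Here $\theta=c\gamma/(\sigma\sqrt m)$. Thus $\theta\to0$, $\theta m\to\infty$ and $m\theta^2\sigma^2=c^2\gamma^2$. For large $m$ we have $\kappa_0=\theta m/(1+\theta)$, so that
\[
\eta_m m\Big(\frac{\gamma^2}{\kappa_0}-\nu_0^2\Big)=\frac{\gamma^2}L\Big(1+\theta-\frac{c^2}4\Big).
\]
Theorem~\ref{thm:lower} now gives the claim for $c>2$ and the lower bound for $c<2$.

For the upper bound, let $c<2$ and fix $\zeta>0$ with $3\zeta<1-c^2/4$. Since $b=0$, Assumption~\ref{asu:bias} forces $\Delta_t=0$ almost surely. Let $k$ be as in Lemma~\ref{lem:window}. For all large $m$ we have $\theta\le\theta_\zeta$ and $2k\le m$. Split an epoch into its first $k$ steps, its middle $m-2k$ steps and its last $k$ steps. Apply Lemma~\ref{lem:window} to the two outer parts and Lemma~\ref{lem:heat} to the middle part. By the tower property,
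\begin{equation}\label{eq:epoch}
2L\,\E_t[f_T(x_t)-f_T(x_{t+m})]\ge(1-3\zeta)\,\E_t\big[\|g_t\|^2+\|g_{t+m}\|^2\big]-B_m ,
\end{equation}
where
\[
B_m=2C_\zeta\theta\sigma^2+(1+m\theta)\frac{\theta\sigma^2}{2-\theta}\ \longrightarrow\ \frac{c^2\gamma^2}2\qquad(m\to\infty).
\]

Let $S$ and $\mathcal C$ be as in the proof of Theorem~\ref{thm:upper}, and let $J=|\mathcal C|=(S-1)/m$. Each of these $J$ epochs begins with a failed test, and all but possibly the last also end with one. By \eqref{eq:fail},
\[
\sum_{t\in\mathcal C}\big(\|g_t\|^2+\|g_{t+m}\|^2\big)\ge(2J-1)\gamma^2 .
\]
Multiply \eqref{eq:epoch} by the indicator of $\{t\in\mathcal C\}\in\F_{t-1}$, sum over $t$, and take expectations. The left side telescopes, and we obtain
\[
2LD\ge(1-3\zeta)\gamma^2(2\E[J]-1)-B_m\E[J].
\]
For large $m$ we have $2(1-3\zeta)\gamma^2>B_m$. Letting $N\to\infty$ then gives
\[
\frac{\E[\tau]-1}m\le\frac{2LD+\gamma^2}{2(1-3\zeta)\gamma^2-B_m}.
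\]
Neither this bound nor the required size of $m$ depends on the problem. Take the supremum over problems, let $m\to\infty$, and then let $\zeta\to0$. \qed

\subsection*{Proof of Proposition~\ref{prop:random}}
Adjoin all the coins to every $\F_t$. By independence, Assumptions~\ref{asu:noise} and~\ref{asu:bias} still hold, and Lemma~\ref{lem:energy} applies to $S=\min\{\tau',N\}$. Let $W$ count the times $t<\tau'$ with $\|\nabla f_V(x_t)\|^2\le\epsilon$. Given the whole trajectory, each time that meets this criterion is tested independently with probability $1/m$, and the first one tested ends the run. Hence $\E[W]\le m-1$. By \eqref{eq:fail} and Lemma~\ref{lem:energy},
\[
\gamma^2(\E[S]-m)\le\gamma^2\,\E[S-1-W]\le\|g\|_S^2\le2D/\eta+\nu^2\E[S].
\]
Rearranging and letting $N\to\infty$ proves the bound. The event $\{\tau'\ge t\}$ is independent of the coin at time $t$. So the expected number of tests is $\sum_t\mathbb P(\tau'\ge t)/m=\E[\tau']/m$. \qed

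\section{Analysis of Decentralized SGD}
\subsection*{Proof of Proposition~\ref{prop:dsgd}}
Following \citet{flynn}, we view $\overline x_t$ as biased SGD. The matrix $a$ is doubly stochastic, so $\overline x_{t+1}=\overline x_t-\eta(v_t+\Delta_t)$, where
\[
v_t=\nabla f_T(\overline x_t)+\frac1M\sum_i\xi^i_t,\qquad
\Delta_t=\frac1M\sum_i\big(\nabla f_T(x^i_t)-\nabla f_T(\overline x_t)\big).
\]
Assumption~\ref{asu:noise} holds with $\overline\sigma$ in place of $\sigma$.

To verify Assumption~\ref{asu:bias}, we keep the martingale part of the disagreement separate, as in \citet{koloskova20}. Let $r_t$, $z_t$ and $\Xi_t$ be the vectors in $\R^{Md}$ with blocks $x^i_t-\overline x_t$, $\nabla f_T(x^i_t)-\nabla f_T(\overline x_t)$ and $\xi^i_t$, respectively. Then $\|z_t\|\le L\|r_t\|$, and $\|\Delta_t\|^2\le V_t:=L^2\|r_t\|^2/M$. Let $\Pi$ be the orthogonal projection that subtracts the average block from each block. We have
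\[
r_{t+1}=A_t-\eta\Pi\Xi_t,\qquad A_t:=(a\otimes I_d)r_t-\eta\Pi z_t .
\]
The vector $A_t$ is $\F_{t-1}$-measurable. The blocks of $r_t$ sum to zero and $\theta=1/K\le p/2$, so
\[
\|A_t\|\le(1-p+\theta)\|r_t\|\le(1-p/2)\|r_t\| .
\]
It follows that $V_{t+1}\le(1-p/2)V_t+U_t$, where
\[
U_t=\frac{L^2}M\big(\eta^2\|\Pi\Xi_t\|^2-2\eta\ip{A_t}{\Pi\Xi_t}\big),\qquad \E_tU_t\le\theta^2\sigma^2 .
\]
All iterates are square integrable, so $V_t$ and $U_t$ are integrable. Also $V_1=0$. Thus Assumption~\ref{asu:bias} holds with $\alpha=1-p/2$ and $\beta=\theta^2\sigma^2$, and we may take $b=\theta\sigma\sqrt{2/p}$.

By the definition of $K$, both $b$ and $\overline\sigma\sqrt\theta$ are at most $\gamma/\sqrt{128}$, so $\nu^2\le\gamma^2/32$. Moreover $\theta\le1/m$, so $\kappa\le16$. Theorem~\ref{thm:upper} gives
\[
\E[\tau]\le\frac{2\kappa D/\eta+\gamma^2}{\gamma^2-\kappa\nu^2}\le2+\frac{64LDK}{\gamma^2}.
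\]
\qed

\end{document}
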